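# When Is Variable Selection by Thresholding Admissible in Gaussian Regression Models?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hard-, soft-, and adaptive soft-thresholding of the least-squares estimator all select the variables that have a large $z$- or $t$-statistic. We ask whether this rule can be improved uniformly when false inclusions and false deletions are counted with weights $1-b$ and $b$. For known error-variance we answer the question for every design of full rank and every threshold: the rule is admissible if and only if $b\le\tau(R)$, where $\tau(R)$ is the value of a semidefinite program determined by the correlation matrix $R$ of the least-squares estimator. We prove the sharp bound $\tau(R)\ge1/\lambda_{\max}(R)$. Under Hamming loss the rule is thus always admissible with two regressors, but can be inadmissible with three. For unknown error-variance we show that few degrees of freedom can restore admissibility, and we find the exact condition for equicorrelated designs of any dimension.

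## 1 Introduction

We study the variable selection rule implied by thresholding estimators in a Gaussian linear regression model with $k$ regressors and $n$ observations. Pötscher and Schneider (2011) analyze these estimators for arbitrary, possibly high-dimensional, designs. They note that hard-, soft-, and adaptive soft-thresholding share their selection probabilities, and they compute these one coordinate at a time. The common selection rule, considered earlier by Bauer, Pötscher and Hackl (1988), carries out $k$ two-sided $z$-tests or $t$-tests and ignores the correlations between the test statistics. This raises the following question: for which designs does there exist a rule with an expected number of selection errors that is never larger and sometimes smaller?

No single one of the $k$ tests can be improved, see Matthes and Truax (1967). As Stein's (1956) result on estimation shows, this need not settle the matter for a sum of losses. Additive losses for multiple tests go back to Lehmann (1957), who obtained optimality within the class of unbiased procedures. The closest earlier work known to us is Cohen and Sackrowitz (2005a). For *one-sided* tests with a known equicorrelated covariance matrix, they give a sufficient condition for admissibility of the single-step procedure under additive loss. Later admissibility results mainly concern stepwise procedures and vector-valued risks, see Cohen and Sackrowitz (2005b, 2008), Cohen, Sackrowitz and Xu (2009), and Ghosh and Chakrabarti (2026). [Minimax results and asymptotic comparisons under Hamming loss, as in Butucea et al. (2018) and Ke and Wang (2022), address a different question.] We are not aware of an earlier admissibility criterion, or of an inadmissibility result, for simultaneous two-sided $z$- or $t$-tests under correlation and additive loss.

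To describe our results, suppose for the moment that both kinds of error cost the same (Hamming loss). Let $R$ be the correlation matrix of the least-squares estimator, and let $n^{1/2}\eta_n$ be the critical value of the tests. The main findings are then these:

- With known variance, admissibility is equivalent to solvability of a system of linear equations in positive semidefinite matrices. The system depends only on $R$, so the tuning of the estimator plays no role.
- The rule is admissible if $\lambda_{\max}(R)\le2$, whatever the dimension, and for $k\ge3$ the constant $2$ cannot be increased.
- Inadmissibility occurs in ordinary situations. Examples are quadratic regression on the unit interval and, with known variance, Gaussian regressors with $k/n$ close to $1$.
- With unknown variance, the rule is admissible if $\lambda_{\max}(R)\le2(1+c^2)$, where $c=n^{1/2}\eta_n/(n-k)^{1/2}$. As $c\to0$, the known-variance criterion is recovered. The same quantity $c$ decides in Pötscher and Schneider (2011) whether variance estimation affects the selection probabilities.

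Section 2 sets up the problem and defines the constant $\tau(R)$, which is evaluated in Section 3. The admissibility results are in Section 4 and the two examples in Section 5. Section 6 and the Appendix contain the proofs.

## 2 The Model and the Selectors

Let $Y=X\theta+u$, where $X$ is a nonstochastic $n\times k$ matrix of rank $k$ and $u\sim N(0,\sigma^2I_n)$. Write $\hat\theta_{LS}$ for the least-squares estimator and $\xi_{i,n}^2$ for the $i$-th diagonal element of $(X'X/n)^{-1}$. If $m=n-k\ge1$, let $\hat\sigma^2$ be the usual unbiased variance estimator. For a tuning parameter $\eta_n>0$, common to all coordinates, each of the three thresholding estimators has a nonzero $i$-th component exactly when
$$\tilde\varphi_i=\mathbf 1\big(|\hat\theta_{LS,i}|>\hat\sigma\xi_{i,n}\eta_n\big)$$
equals $1$. Replacing $\hat\sigma$ by $\sigma$ gives the known-variance version $\hat\varphi_i$. We put
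$$\kappa=n^{1/2}\eta_n,\qquad c=\kappa/m^{1/2}.$$

A *selector* is a measurable function $\psi$ of the data with values in $[0,1]^k$, where $\psi_i$ is the probability of retaining variable $i$. For fixed $b\in(0,1)$ its risk is
$$r(\psi)=(1-b)\sum_{i:\theta_i=0}E\psi_i+b\sum_{i:\theta_i\ne0}E(1-\psi_i).$$
Hamming loss corresponds to $b=1/2$. A selector is *admissible* if no selector has a risk that is nowhere larger and somewhere smaller. The parameter is $\theta\in\mathbb R^k$ in the known-variance case and $(\theta,\sigma)\in\mathbb R^k\times(0,\infty)$ in the unknown-variance case.

We use the following coordinates, with $|\cdot|$ the Euclidean norm. Put $L=(X'X)^{1/2}$, $Z=L\hat\theta_{LS}$, $\mu=L\theta$, and $W=m\hat\sigma^2$. Then $Z\sim N(\mu,\sigma^2I_k)$ is independent of $W\sim\sigma^2\chi^2_m$. By sufficiency, we need only consider selectors that depend on $Z$, or on $(Z,W)$ if $\sigma$ is unknown. Let $a_i$ be the $i$-th column of $L^{-1}$, scaled to unit length. Then $R_{ij}=a_i'a_j$, and
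$$\hat\varphi_i=\mathbf 1\big((a_i'Z)^2>\kappa^2\sigma^2\big),\qquad \tilde\varphi_i=\mathbf 1\big((a_i'Z)^2>c^2W\big).$$
We have $\theta_i=0$ if and only if $\mu$ lies in the hyperplane $H_i=a_i^\perp$. Let $P_i=I-a_ia_i'$ be the orthogonal projection onto $H_i$. For $N\subseteq\{1,\dots,k\}$ put $H_N=\bigcap_{i\in N}H_i$, with $H_\emptyset=\mathbb R^k$.

For $s\in[0,1]$ consider the equations
$$\sum_NB_N=I,\qquad \sum_{N\ni i}B_N=sP_i\quad(i=1,\dots,k)\tag{1}$$
in positive semidefinite $k\times k$ matrices $B_N$, indexed by the subsets of $\{1,\dots,k\}$. The *critical cost* $\tau(R)$ is the largest $s$ for which (1) has a solution. The maximum exists by compactness. It depends only on $R$, since $R$ determines the $a_i$ up to an orthogonal transformation. Mixing with the solution $B_\emptyset=I$ for $s=0$ shows that (1) is solvable exactly for $s\le\tau(R)$. Note that (1) forces the range of $B_N$ to lie in $H_N$.

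**Remark 1.** (i) One may think of $B_N$ as the second-moment matrix of the part of a prior that lies infinitesimally close to the origin and has $N$ as its set of irrelevant variables.

(ii) In the language of quantum theory, (1) says that the two-outcome measurements $\{sP_i,I-sP_i\}$ are *jointly measurable*, see Heinosaari, Miyadera and Ziman (2016). It is known there that any $k$ measurements become jointly measurable at detection efficiency $1/k$, see, e.g., Skrzypczyk and Cavalcanti (2015). This gives $\tau(R)\ge1/k$.

## 3 The Critical Cost

Write $\rho_{\max}=\max_{i\ne j}|R_{ij}|$, with $\rho_{\max}=0$ if $k=1$. We call the design *equicorrelated* if all off-diagonal elements of $R$ equal a common value $\rho$.

**Proposition 2.** *(a) For every design,*
$$\frac1{\lambda_{\max}(R)}\le\tau(R)\le\frac1{1+\rho_{\max}}.$$

*(b) For an equicorrelated design with $k\ge2$, $\tau(R)=1/(1+|\rho|)$.*

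*(c) Let $1<\Lambda\le k$. The infimum of $\tau(R)$ over all designs with $k$ regressors and $\lambda_{\max}(R)\le\Lambda$ equals $1/\Lambda$.*

In particular, $\tau(R)=1$ if and only if $X'X$ is diagonal. Parts (b) and (c) show that both bounds in (a) are sharp, even when they are far apart.

## 4 Admissibility

### 4.1 Known-Variance Case

The following is our main result.

**Theorem 3.** *For every design and every $\eta_n>0$, the selector $\hat\varphi$ is admissible if and only if $b\le\tau(R)$.*

Sufficiency follows from a second-order expansion of the risk at $\theta=0$. For necessity one has to show that no sequence of priors, however far from the origin its mass lies, can justify $\hat\varphi$ when this expansion does not. Combining the theorem with Proposition 2 gives the next statement.

**Corollary 4.** *Let $1<\Lambda\le k$. Then $\hat\varphi$ is admissible for all designs with $k$ regressors and $\lambda_{\max}(R)\le\Lambda$ if and only if $b\Lambda\le1$. In particular, it is admissible for all designs with $k$ regressors if and only if $bk\le1$.*

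Under Hamming loss, inadmissibility thus first appears in dimension three, as in Stein's problem. Unlike there, it requires correlation.

### 4.2 Unknown-Variance Case

**Theorem 5.** *Let $n>k$.*

*(a) If $b\le(1+c^2)\tau(R)$, then $\tilde\varphi$ is admissible.*

*(b) If $b(1+\rho_{\max})>1+c^2$, then $\tilde\varphi$ is inadmissible.*

*(c) Let $n\to\infty$, with $k$ and the design depending on $n$. Suppose that $n^{1/2}\eta_n/(n-k)^{1/2}\to0$, and that a principal submatrix of $R$ of fixed size converges to a nonsingular matrix $R_\infty$ with $b>\tau(R_\infty)$. Then $\tilde\varphi$ is inadmissible for all large $n$.*

Proposition 2 now yields the following.

**Corollary 6.** *(a) The selector $\tilde\varphi$ is admissible whenever $b\lambda_{\max}(R)\le1+n\eta_n^2/(n-k)$.*

*(b) For an equicorrelated design with $k\ge2$, and hence for every design with $k=2$, the selector $\tilde\varphi$ is admissible if and only if*
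$$b(1+|\rho|)\le1+\frac{n\eta_n^2}{n-k}.$$

Part (b) covers Design II in the simulations of Pötscher and Schneider (2011), as well as balanced comparisons of treatments with a control. Part (a) shows that the two variance cases can differ permanently. If $n-k$ is constant, $n^{1/2}\eta_n\to\infty$, and $\lambda_{\max}(R)$ stays bounded, then $\tilde\varphi$ is eventually admissible, although $\hat\varphi$ may be inadmissible for every $n$. For fixed $k$, on the other hand, the tuning condition in Theorem 5(c) is just $\eta_n\to0$.

**Remark 7.** (i) Both selectors are admissible for $b\le1/k$. Hence no competitor can uniformly reduce the expected numbers of false inclusions and of false deletions separately. Every improvement trades one against the other at some parameter values.

(ii) The proof of Theorem 5(b) exhibits a dominating selector. The other inadmissibility proofs are not constructive, and we do not quantify the possible gain.

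(iii) For fixed $c>0$ and designs with $\tau(R)<1/(1+\rho_{\max})$, we do not know whether the condition in Theorem 5(a) is necessary.

## 5 Two Examples

For three regressors, inadmissibility can be verified by hand.

**Proposition 8.** *Let $k=3$ and $G=X'X/n$. For every $\theta$ with $\theta'G\theta=1$,*
$$\frac1{\tau(R)}\ge3-\sum_{i=1}^3\left(\frac{\theta_i^2}{(G^{-1})_{ii}}+\frac{(G\theta)_i^2}{G_{ii}}\right).$$

Consider the regressors $1,x,x^2$ at the points $x=1/n,2/n,\dots,1$. Then $G$ converges to the Hilbert matrix, whose diagonal is $(1,1/3,1/5)$ and whose inverse has diagonal $(9,192,180)$. For this limit and $\theta=(-2,3,0)'$ we have $G\theta=(-1/2,0,1/12)'$ and $\theta'G\theta=1$. The sum in Proposition 8 equals $149/192$, so $\tau(R_\infty)\le192/427<1/2$. The bound is continuous in $G$. Hence, under Hamming loss, $\hat\varphi$ is inadmissible for all large $n$, and so is $\tilde\varphi$ if $\eta_n\to0$.

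The second example is high-dimensional. The design is drawn at random and then held fixed.

**Proposition 9.** *Let $X$ have independent standard normal entries, and let $k/n\to y\in(0,1)$.*

*(a) If $b<(1-\sqrt y)/(1+\sqrt y)$, then $\hat\varphi$ and $\tilde\varphi$ are admissible with probability tending to $1$.*

*(b) For every $b$ there is a $y_b<1$ such that, if $y>y_b$, then $\hat\varphi$ is inadmissible with probability tending to $1$.*

For Hamming loss the condition in (a) reads $y<1/9$.

## 6 Proofs

### 6.1 Proofs for Section 3

**Proof of Proposition 2:** (a) The case $k=1$ is trivial. For the lower bound we use the Cauchy–Binet formula, as in the construction of determinantal measures (see Lyons (2003)). Put $s=1/\lambda_{\max}(R)$ and $u_i=s^{1/2}a_i$. Since $\sum_ia_ia_i'$ has the same eigenvalues as $R$, there are vectors $u_{k+1},\dots,u_{2k}$ with $\sum_{l=1}^{2k}u_lu_l'=I$.

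For each $(k-1)$-element subset $S$ of $\{1,\dots,2k\}$, define $w_S$ by $w_S'x=\det((u_l)_{l\in S},x)$. If $U=\sum_{l\in T}u_lu_l'$ for an index set $T$, then
$$\sum_{S\subseteq T}(w_S'x)^2=\det(U+xx')-\det U=x'\operatorname{adj}(U)x.$$
Hence $\sum_Sw_Sw_S'=I$ and, for $i\le k$,
$$\sum_{S\not\ni i}w_Sw_S'=\operatorname{adj}(I-sa_ia_i')=I-sP_i.$$
Thus (1) is solved by letting $B_N$ be the sum of $w_Sw_S'$ over all $S$ with $S\cap\{1,\dots,k\}=N$.

For the upper bound, suppose more generally that $a_1,\dots,a_l$, $l\ge2$, are pairwise nonparallel and lie in a plane. Let $\Lambda'$ be the largest eigenvalue of $\sum_{j\le l}a_ja_j'$. On the plane this matrix has eigenvalues $\Lambda'$ and $l-\Lambda'$, so some unit vector $x$ in the plane satisfies $\sum_{j\le l}x'P_jx=\Lambda'$. If $N$ contains two of the indices $1,\dots,l$, then $B_Nx=0$. Therefore (1) implies
$$s\Lambda'=\sum_N|N\cap\{1,\dots,l\}|\;x'B_Nx\le1.\tag{2}$$
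For a pair $a_i,a_j$ we have $\Lambda'=1+|R_{ij}|$, which proves (a).

(b) If $\rho\le0$, the two bounds in (a) coincide. Let $\rho>0$, let $V$ be the matrix with rows $a_i'$, and let $R_i$ be the $i$-th column of $R$. In terms of $C_N=VB_NV'$, the equations (1) read
$$\sum_NC_N=R,\qquad \sum_{N\ni i}C_N=s(R-R_iR_i').$$
Put $q=2\rho/(1+\rho)$, let $\iota_N$ be the indicator vector of the complement of $N$, and set
$$C_N=\Big[\rho\,q^{k-|N|-2}(1-q)^{|N|}+\tfrac{1-\rho}2\,\mathbf 1(|N|=k-1)\Big]\iota_N\iota_N'.$$
The sum over all $N$ has off-diagonal elements $\rho$ and diagonal elements $\rho/q+(1-\rho)/2=1$. The sum over $N\ni i$ vanishes in row and column $i$. Its other off-diagonal elements are $(1-q)\rho=\rho(1-\rho)/(1+\rho)$, and its other diagonal elements are $1-\rho$. This is a solution for $s=1/(1+\rho)$, and (a) completes the proof.

(c) Let $l=\lceil\Lambda\rceil$ and $\Lambda'\in(l/2,\Lambda)$. Take unit vectors $a_1,\dots,a_l$ in a plane, at angles $\alpha,2\alpha,\dots,l\alpha$. The largest eigenvalue of $\sum_{j\le l}a_ja_j'$ tends to $l$ as $\alpha\to0$ and equals $l/2$ at $\alpha=\pi/l$. Choose $\alpha\in(0,\pi/l)$ so that it equals $\Lambda'$, and add $k-l$ orthonormal vectors orthogonal to the plane. For these $k$ vectors, (2) shows that (1) requires $s\le1/\Lambda'$.

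Now approximate them by linearly independent unit vectors. Their Gram matrices $R$ are nonsingular, hence arise from designs, and eventually satisfy $\lambda_{\max}(R)\le\Lambda$. Solutions of (1) are bounded and pass to the limit, so $\limsup\tau(R)\le1/\Lambda'$. Let $\Lambda'\uparrow\Lambda$ and use (a). ∎

### 6.2 Proofs for Section 4

We treat both cases together and write $\varphi$ for $\hat\varphi$ or $\tilde\varphi$. In the known-variance case we set $\sigma=1$ and $c=0$. Expectation under $\mu=0$, $\sigma=1$ is denoted by $E_0$. For a selector $\psi$ put $d_i=\psi_i-\varphi_i$ and $\Delta_i=Ed_i$. Then
$$r(\varphi)-r(\psi)=\sum_i\big(b-\mathbf 1(\mu\in H_i)\big)\Delta_i.\tag{3}$$

The first lemma is a second-order version of the local argument in Cohen and Sackrowitz (2005a, Theorems A.1 and 4.1).

**Lemma 10.** *Suppose $r(\psi)\le r(\varphi)$ everywhere. If $b\le(1+c^2)\tau(R)$, or if the two risks are identical, then $\psi=\varphi$ almost everywhere.*

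**Proof:** Put $G_N=\sum_i(b-\mathbf 1(i\in N))\Delta_i$. The points of $H_N$ lying on no further $H_i$ are dense in $H_N$. Hence (3) and continuity give $G_N\ge0$ for $\mu\in H_N$.

Take $\mu=0$, any $\sigma$, and $N=\{i:\Delta_i>0\}$. Every summand of $G_N$ is then nonpositive, so all $\Delta_i$ vanish at $\mu=0$. Thus $E_0d_i=0$. In the unknown-variance case, differentiation with respect to $\sigma$ also gives $E_0[d_i(|Z|^2+W)]=0$.

Now fix $\sigma=1$. The Hessian of $\Delta_i$ at $\mu=0$ is $E_0[d_iZZ']$. Since $G_N(0)=0$, the Hessian of $G_N$ at $0$ is positive semidefinite on $H_N$. If $(B_N)$ solves (1) for $s=b/(1+c^2)$, then
$$0\le\sum_N\operatorname{tr}\big(B_N\nabla^2G_N(0)\big)=\sum_iE_0\big[d_iZ'(bI-sP_i)Z\big]=s\sum_iE_0\big[d_i\big((a_i'Z)^2+c^2|Z|^2\big)\big].$$
By the preceding paragraph, the factor multiplying $d_i$ may be replaced by $(a_i'Z)^2-\kappa^2$ in the known-variance case and by $(a_i'Z)^2-c^2W$ in the unknown-variance case. The new factor is nonzero almost everywhere, and its product with $d_i$ is nonpositive. Hence $d_i=0$ almost everywhere.

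If the risks are identical, $G_N$ vanishes on $H_N$. The display then holds with equality for $B_{\{i\}}=sP_i$, $B_\emptyset=I-s\sum_iP_i$, and $B_N=0$ otherwise, whether or not $B_\emptyset$ is positive semidefinite. The conclusion follows as before. ∎

For the converse statements we need two reductions.

First, the decision problem depends only on $R$, $\kappa$, and $m$. For a set $J$ of indices, $(\hat\theta_{LS,i})_{i\in J}$ and $\hat\sigma$ form a problem of the same type, with the principal submatrix $R_J$ and the same $\kappa$ and $m$. An improvement in this subproblem improves $\varphi$ if the other coordinates are left unchanged. Thus *admissibility is inherited by subproblems*. [Accordingly, $m$ is no longer tied to $k$ in what follows.]

Second, put $\gamma=c/(1+c^2)^{1/2}$ and $z=Z/\varrho$, where $\varrho=\kappa$ in the known-variance case and $\varrho=\gamma(|Z|^2+W)^{1/2}$ otherwise. Then $\varphi_i=\mathbf 1(z\notin A_i)$ with
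$$A_i=\{z:(a_i'z)^2+\gamma^2|P_iz|^2\le1\}.$$
Under $E_0$, $z$ and $\varrho$ are independent, and $z$ has an even density $p_0$ that is continuous and positive on $\Omega=\{z:\gamma|z|<1\}$. The distribution of $z$ depends only on $\mu/\sigma$. For $\sigma=1$ it has density
$$p_0(z)\,e^{-|\mu|^2/2}\int e^{t\mu'z}\,dF(t),\tag{4}$$
where $F$ is the distribution of $\varrho$ under $E_0$.

**Lemma 11.** *If $k=2$ and $b(1+|R_{12}|)>1+c^2$, then $\varphi$ is inadmissible.*

**Proof:** Changing the sign of $a_2$ if necessary, assume $\rho=R_{12}>0$. Put $g=1-\gamma^2=1/(1+c^2)$, and note that $b>1/2$. For a unit vector $x$ and $q>0$, we have $q^{-1/2}x\in A_i$ if and only if $q\ge1-g|P_ix|^2$.

Let $S$ be the reflection that interchanges $a_1$ and $a_2$. Let $v$ be the unit vector along $a_1-a_2$, so that $Sv=-v$ and $p_3:=|P_1v|^2=(1+\rho)/2$. Rotating the unit vector along $a_1+a_2$ slightly towards $a_1$ gives a unit vector $w$ with
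$$p_1:=|P_1w|^2<p_2:=|P_1Sw|^2<1/2.$$
The numbers $q_l=1-gp_l$ exceed $\gamma^2$ and satisfy
$$q_2<q_1,\qquad \frac{p_1}{q_2}<\frac{p_2}{q_1},\qquad \frac{p_2}{q_2}<\frac{p_3}{q_3},\qquad (2b-1)(q_1-q_2)\frac{p_3}{q_3}>p_2-p_1.\tag{5}$$
The second inequality holds because $g(p_1+p_2)<1$. The fourth is equivalent to $2bgp_3>1$, which is our assumption.

Decrease $q_1$ and increase $q_2,q_3$ by amounts so small that (5) and $q_l>\gamma^2$ remain true. The points
$$z_1=q_1^{-1/2}w,\qquad z_2=q_2^{-1/2}Sw,\qquad z_3=q_3^{-1/2}v$$
then lie in $\Omega$, with $z_1$ outside $A_1$ and $z_2,z_3$ in its interior. Let $h_1$ be the signed measure with masses $-q_1$, $q_2$, $q_1-q_2$ at $z_1,z_2,z_3$, and let $h_2$ be its image under $S$. Define
$$\psi_i(z)=\varphi_i(z)+\frac{\varepsilon}{p_0(z)}\int\big[\mathbf 1(|z-x|<\varepsilon)+\mathbf 1(|z+x|<\varepsilon)\big]\,dh_i(x).$$
For small $\varepsilon>0$ this takes values in $[0,1]$. Put $K_i(\mu)=\int\cosh(\mu'x)\,dh_i(x)$. By (4),
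$$\Delta_i=2\varepsilon e^{-|\mu|^2/2}\int\Big(\int_{|x|<\varepsilon}e^{t\mu'x}dx\Big)K_i(t\mu)\,dF(t).$$
In view of (3), it suffices to show that $\Gamma(\mu)=\sum_i(b-\mathbf 1(\mu\in H_i))K_i(\mu)$ is nonnegative everywhere and positive on $H_1\setminus\{0\}$.

Since $h_i$ has total mass zero, $\Gamma(0)=0$, and $\cosh$ may be replaced by $\cosh-1$ in $K_i$. For every real $t$, the function $q\mapsto q(\cosh(q^{-1/2}t)-1)$ is nonincreasing. Taking $t=\mu'w$ and $t=\mu'Sw$ shows that $K_1+K_2\ge0$. Hence $\Gamma\ge0$ outside $H_1\cup H_2$.

For $\mu\in H_1\setminus\{0\}$ put $f(t)=\cosh(|\mu|t^{1/2})$, which is convex and strictly increasing on $[0,\infty)$. Since $(\mu'x)^2=|\mu|^2|P_1x|^2$,
$$\Gamma(\mu)=(1-b)q_1f\Big(\frac{p_1}{q_1}\Big)+bq_2f\Big(\frac{p_1}{q_2}\Big)-bq_1f\Big(\frac{p_2}{q_1}\Big)-(1-b)q_2f\Big(\frac{p_2}{q_2}\Big)+(2b-1)(q_1-q_2)f\Big(\frac{p_3}{q_3}\Big).$$
By (5), the five arguments are in nondecreasing order. Replacing $f$ by its secant through the third and fourth arguments therefore gives a lower bound. The coefficients sum to zero, so this bound is the slope of the secant times
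$$p_1-p_2+(2b-1)(q_1-q_2)p_3/q_3,$$
which is positive by (5). The case $\mu\in H_2$ is symmetric. ∎

The next lemma is a form of the classical complete class theorem of Wald (1950). We include its short proof.

**Lemma 12.** *Let $\varphi$ be admissible and $\varepsilon>0$. There is a finite symmetric measure $\pi$ on $\mathbb R^k$, with everywhere finite Laplace transform, such that*
$$D_i(z)=\int\big(b-\mathbf 1(a_i'\mu=0)\big)\cosh(\mu'z)\,d\pi(\mu)\tag{6}$$
*satisfies $\sum_iE_0|\mathbf 1(D_i(z)>0)-\varphi_i|<\varepsilon$.*

**Proof:** Let $\mathcal K$ consist of the selectors that are even functions of $z$ and satisfy $\sum_iE_0|\psi_i-\varphi_i|\ge\varepsilon$. This sum is affine in $\psi$, because $\varphi_i$ takes only the values $0$ and $1$. So $\mathcal K$ is convex and weakly compact in $L^2(p_0)^k$. The risk at any $\mu$ is affine and weakly continuous in $\psi$, since the likelihood ratios are square-integrable.

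By admissibility and Lemma 10, each $\psi\in\mathcal K$ has strictly larger risk than $\varphi$ at some $\mu$, with $\sigma=1$. By compactness, finitely many points $\mu_1,\dots,\mu_l$ suffice for all of $\mathcal K$. The vectors of differences $r(\psi)-r(\varphi)$ at these points form a compact convex set disjoint from $(-\infty,0]^l$. By separation, there are weights $q_j\ge0$ for which every $\psi\in\mathcal K$ has strictly larger weighted risk than $\varphi$.

Let $\pi$ be the symmetrization of $\sum_jq_je^{-|\mu_j|^2/2}F_j$, where $F_j$ is the image of $F$ under $t\mapsto t\mu_j$. By (3) and (4), the weighted risk of an even selector is a constant minus $\sum_iE_0[\psi_iD_i]$. It is minimized by $\psi_i=\mathbf 1(D_i>0)$, which therefore does not belong to $\mathcal K$. ∎

Call distinct indices $i,j$ *adjacent* if $R_{ij}\ne0$, and call $R$ *connected* if the resulting graph is connected. The following lemma is the main step. The decomposition of a limit of priors into a quadratic part at the origin and a remaining measure is familiar from complete class theorems for a single test, see Brown and Marden (1989).

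**Lemma 13.** *Let $k\ge3$, and let $R$ be nonsingular and connected. Let $a_{i,\nu}$ be unit vectors converging to $a_i$ as $\nu\to\infty$. Let $D_{i,\nu}$ be given by (6), with $a_{i,\nu}$ and finite symmetric measures $\pi_\nu$ having everywhere finite Laplace transforms. Suppose that, for almost every $z\in\mathbb R^k$,*
$$\mathbf 1(D_{i,\nu}(z)>0)=\mathbf 1(|a_i'z|>1)\quad\text{for all }i\text{ and all large }\nu.\tag{7}$$
*Then $b\le\tau(R)$.*

**Proof:** *Step 1: Passage to a nonzero limit.* Put $\Psi_\nu(z)=\int(\cosh(\mu'z)-1)\,d\pi_\nu$, and let $\Psi_{i,\nu}$ be the same integral over $\{a_{i,\nu}'\mu=0\}$. Then
$$D_{i,\nu}=b\Psi_\nu-\Psi_{i,\nu}-\beta_{i,\nu}$$
with constants $\beta_{i,\nu}$. The functions $\Psi_\nu$ and $\Psi_{i,\nu}$ are even and convex, $0\le\Psi_{i,\nu}\le\Psi_\nu$, and $\Psi_{i,\nu}$ is constant in the direction $a_{i,\nu}$. For large $\nu$, (7) excludes $D_{i,\nu}\equiv0$, so we may rescale $\pi_\nu$ to achieve
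$$\max_i\max\big(\Psi_\nu(a_i/2),|\beta_{i,\nu}|\big)=1.\tag{8}$$

Let $C$ be the interior of the convex set $C_0=\{z:\sup_\nu\Psi_\nu(z)<\infty\}$. By (8), $0\in C$. A pointwise bounded sequence of convex functions on an open convex set is locally uniformly bounded and has a locally uniformly convergent subsequence (Rockafellar (1970), Theorems 10.6 and 10.9). So we may assume that $\Psi_\nu\to\Psi$ and $\Psi_{i,\nu}\to\Psi^i$ locally uniformly on $C$, and that $\beta_{i,\nu}\to\beta_i$.

We claim that the open set
$$O_i=\{P_iz+ta_i:z\in C,\ |t|<1\}$$
is contained in $C$. For $x\in O_i$ there is a real $t'$ with $x+t'a_i\in C$. Hence
$$\Psi_{i,\nu}(x)=\Psi_{i,\nu}(x+t'a_{i,\nu})\le\Psi_\nu(x+t'a_{i,\nu})$$
is bounded in $\nu$. For almost every $x\in O_i$, (7) and (8) give $b\Psi_\nu(x)\le\Psi_{i,\nu}(x)+1$ eventually. So $C_0$ contains a dense subset of $O_i$, and the claim follows by convexity.

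Let $j$ be adjacent to $i$ and $0<t<1$. The claim gives first $ta_i\in C$, and then $t(P_ja_i+\operatorname{sign}(R_{ij})a_j)\in C$. The inner product of the latter point with $a_i$ is $t(1-R_{ij}^2+|R_{ij}|)$, which exceeds $1$ for $t$ near $1$. Hence $C$ meets the hyperplane $a_i'z=1$. By (7) and continuity,
$$b\Psi(a_i+x)-\Psi^i(a_i+x)=\beta_i\tag{9}$$
for all $x$ in a nonempty open subset of $H_i$. If $\Psi$ vanished identically, so would all $\Psi^i$ and $\beta_i$, contradicting (8).

*Step 2: Representation of the limit.* Restrict the measure $|\mu|^2d\pi_\nu$ to those $\mu\ne0$ for which $\{i:a_{i,\nu}'\mu=0\}=N$. Let $\alpha_{N,\nu}$ be its image under $\mu\mapsto(\omega,t)=(\mu/|\mu|,|\mu|)$, regarded as a measure on the product of the unit sphere and $[0,\infty)$. Then $\Psi_\nu(z)=\sum_N\int Q_z\,d\alpha_{N,\nu}$, where
$$Q_z(\omega,t)=\frac{\cosh(t\omega'z)-1}{t^2},\qquad Q_z(\omega,0)=\frac{(\omega'z)^2}2.$$
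The same formula, summed over $N\ni i$, gives $\Psi_{i,\nu}$.

Since $Q_z\ge(\omega'z)^2/2+t^2(\omega'z)^4/24$, (8) bounds $\int(1+t^2)\,d\alpha_{N,\nu}$. Along a subsequence, $\alpha_{N,\nu}$ thus converges weakly to a finite measure $\alpha_N$ carried by $\{\omega\in H_N\}$. For $z\in C$ we have $(1+\varepsilon)z\in C$ for some $\varepsilon>0$, and $Q_{(1+\varepsilon)z}/Q_z\to\infty$ as $Q_z\to\infty$. So $Q_z$ is uniformly integrable, and the integrals converge.

Put $B_N=\int_{t=0}\omega\omega'\,d\alpha_N$, and let $\zeta_N$ be the image of $\mathbf 1(t>0)t^{-2}d\alpha_N$ under $(\omega,t)\mapsto t\omega$. Let $M$ and $\zeta$ be the sums of the $B_N$ and of the $\zeta_N$ over all $N$, and let $M^i$ and $\zeta^i$ be the sums over $N\ni i$. On $C$ we then have
$$\Psi(z)=\tfrac12z'Mz+\int(\cosh(\mu'z)-1)\,d\zeta,\qquad \Psi^i(z)=\tfrac12z'M^iz+\int(\cosh(\mu'z)-1)\,d\zeta^i.$$
Here $\zeta$ and $\zeta^i$ are symmetric measures on $\mathbb R^k\setminus\{0\}$ with $\int|\mu|^2d\zeta<\infty$. Moreover $\zeta^i\le\zeta$, the measure $\zeta^i$ is carried by $H_i$, and $M^ia_i=0$.

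*Step 3: The case $\zeta=0$.* Now (9) is an identity between polynomials in $x$. Its linear terms give $P_iMa_i=0$, and its quadratic terms give $M^i=bP_iMP_i$. So each $a_i$ is an eigenvector of $M$. Nonorthogonal eigenvectors of a symmetric matrix have the same eigenvalue, and $R$ is connected. Hence $M=\lambda I$, with $\lambda>0$ because $\Psi\not\equiv0$. The matrices $B_N/\lambda$ solve (1) for $s=b$, so $b\le\tau(R)$.

*Step 4: An inequality for $\zeta$.* Assume from now on that $\zeta\ne0$. Apply the Laplacian in $x\in H_i$ to (9). Differentiation under the integrals is allowed because they are finite on the open set $C$ and $\int|\mu|^2d\zeta<\infty$. Using symmetry to replace $\cosh$ by $\exp$, we get
$$b\operatorname{tr}(P_iM)+b\int|P_i\mu|^2e^{a_i'\mu}e^{x'P_i\mu}\,d\zeta=\operatorname{tr}M^i+\int|\mu|^2e^{x'\mu}\,d\zeta^i.$$
Both sides are Laplace transforms of measures on $H_i$, the constants being masses at the origin. They are finite and agree on an open set, so the measures agree. Thus, away from the origin, $\zeta^i$ is the image of $be^{a_i'\mu}d\zeta$ under $P_i$. By symmetry, it is also the image of $b\cosh(a_i'\mu)\,d\zeta$. Consequently
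$$b\int f(P_i\mu)\,d\zeta\le\int_{H_i}f\,d\zeta\tag{10}$$
for every measurable $f\ge0$ with $f(0)=0$.

Let $h(\mu)$ be the number of indices $i$ with $\mu\in H_i$, and define
$$Tf(\mu)=b\sum_i\frac{f(P_i\mu)}{h(P_i\mu)}.$$
Applying (10) to $f/\max(h,1)$ and summing over $i$ gives $\int Tf\,d\zeta\le\int f\,d\zeta$.

Take $f(\mu)=|\mu|^2$. Then $f^*=\sum_{p\ge1}p^{-2}T^pf$ is $\zeta$-integrable. By (10), so is $f^*\circ\Pi$ for each of the countably many finite products $\Pi$ of the projections $P_1,\dots,P_k$. Since $\zeta\ne0$, there is a $\mu_0\ne0$ such that $f^*$ is finite on the set $\mathcal O$ of all images of $\mu_0$ under nonempty products. Thus
$$T^pf(x)=O(p^2)\quad\text{as }p\to\infty,\text{ for every }x\in\mathcal O.\tag{11}$$

*Step 5: Relation (11) forces $b\lambda_{\max}(R)\le1$.* Fix an integer $\ell\ge2k$. By Lemma 14 in the Appendix, we can successively choose $x_1,\dots,x_\ell\in\mathcal O\cap H_1$ such that any $k-1$ of them form a basis of $H_1$. Let $v_0>0$ be the smallest volume spanned by such a basis.

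For $i\ne j$, the map $P_j:H_i\to H_j$ fixes $H_i\cap H_j$ pointwise and satisfies
$$P_j(P_ia_j)=-R_{ij}P_ja_i.\tag{12}$$
The vectors $P_ia_j$ and $P_ja_i$ have equal length and are orthogonal to $H_i\cap H_j$. So this map multiplies $(k-1)$-dimensional volumes by $|R_{ij}|$, which is also true for $i=j$.

Consider indices $i_1,\dots,i_p$ with
$$v=|R_{1i_1}R_{i_1i_2}\cdots R_{i_{p-1}i_p}|>0,$$
and put $\Pi_q=P_{i_q}\cdots P_{i_1}$. Each $\Pi_q$ maps $H_1$ bijectively onto $H_{i_q}$. For $j\ne i_q$, the condition $\Pi_qx\in H_j$ therefore defines a proper subspace of $H_1$, which contains at most $k-2$ of the $x_l$. So there are at most $k^2p$ pairs $(q,l)$ with $h(\Pi_qx_l)>1$. It follows that at least $\ell/2$ of the points have at most $2k^2p/\ell$ such indices $q$.

Choose $k-1$ of these points. Their images under $\Pi_p$ span a volume of at least $vv_0$. By Hadamard's inequality, one of them satisfies
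$$|\Pi_px_l|^2\ge(vv_0)^{2/(k-1)}\ge v\,v_0^{2/(k-1)},$$
where we have used $k\ge3$ and $v\le1$. Now
$$T^pf(x)=b^p\sum_{i_1,\dots,i_p}\frac{|\Pi_px|^2}{\prod_{q=1}^ph(\Pi_qx)}$$
and $h\le k$. Summing over the points gives
$$\sum_{l=1}^\ell T^pf(x_l)\ge v_0^{2/(k-1)}\,b^p\,k^{-2k^2p/\ell}\sum_{i_1,\dots,i_p}|R_{1i_1}\cdots R_{i_{p-1}i_p}|.$$

The last sum is the first row sum of the $p$-th power of the matrix $(|R_{ij}|)$. This matrix is irreducible, so it has a strictly positive Perron eigenvector, and its Perron root is at least $\lambda_{\max}(R)$. The sum is therefore at least a positive constant times $\lambda_{\max}(R)^p$. Comparison with (11) yields
$$b\lambda_{\max}(R)\le k^{2k^2/\ell}.$$
Letting $\ell\to\infty$ gives $b\le1/\lambda_{\max}(R)$, and so $b\le\tau(R)$ by Proposition 2(a). ∎

**Proofs of Theorems 3 and 5:** Lemma 10 proves sufficiency in Theorem 3 as well as Theorem 5(a). Lemma 11, applied to a pair of indices attaining $\rho_{\max}$, proves Theorem 5(b).

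Necessity in Theorem 3 and Theorem 5(c) both follow from one assertion: *if $\varphi$ is admissible in a sequence of problems of fixed dimension with $c_\nu\to0$ and $R_\nu\to R$, where $R$ is nonsingular, then $b\le\tau(R)$.* For Theorem 3 take a constant sequence. For Theorem 5(c), suppose that $\tilde\varphi$ is admissible along a subsequence and pass to the subproblems.

To prove the assertion, suppose first that $R$ is connected. For $k=1$ we have $\tau(R)=1$. For $k=2$, Lemma 11 gives $b(1+|R_{12}|)\le1$ in the limit, and Proposition 2(b) applies.

For $k\ge3$, let $a_{i,\nu}$ and $a_i$ be the columns of $R_\nu^{1/2}$ and $R^{1/2}$. In the $\nu$-th problem, $p_0$ is bounded away from zero on the ball of radius $\min(\nu,1/(2\gamma_\nu))$. By Lemma 12, we can choose $\pi_\nu$ so that $\mathbf 1(D_{i,\nu}>0)$ agrees with $\varphi_i$ on this ball, for all $i$, outside a set of Lebesgue measure at most $2^{-\nu}$. Since $\gamma_\nu\to0$, the Borel–Cantelli lemma gives (7). Lemma 13 then gives $b\le\tau(R)$.

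In general, apply this to the subproblem of each connected component $J$ of $R$. We obtain solutions $(B^J_N)_{N\subseteq J}$ of (1) for $s=b$ on the mutually orthogonal spaces $\operatorname{span}\{a_i:i\in J\}$. For $i\notin J$, $P_i$ is the identity on this space. Hence
$$B_N=\bigoplus_J\,b^{|N\setminus J|}(1-b)^{k-|N\cup J|}\,B^J_{N\cap J}$$
solves (1) for $s=b$ on $\mathbb R^k$. ∎

### 6.3 Proofs for Section 5

**Proof of Proposition 8:** Take a solution of (1) for $s=\tau=\tau(R)$. Then $B_{\{1,2,3\}}=0$. If $N$ is the complement of $\{j\}$, then $H_N$ is spanned by the normalized $j$-th column $x_j$ of $L$. Thus $B_N=w_jx_jx_j'$, and $w_j\le\tau$ because $\tau P_i-B_N$ is positive semidefinite for $i\in N$. For every unit vector $x$ it follows that
$$\tau\Big(3-\sum_i(a_i'x)^2\Big)=\sum_N|N|\,x'B_Nx\le1+\tau\sum_j(x_j'x)^2.$$
For $x=n^{-1/2}L\theta$ we have $(a_i'x)^2=\theta_i^2/(G^{-1})_{ii}$ and $(x_j'x)^2=(G\theta)_j^2/G_{jj}$, which gives the result. ∎

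**Proof of Proposition 9:** Put $\Sigma=(X'X)^{-1}$. All limits below are in probability. Each $1/\Sigma_{ii}$ is $\chi^2_{n-k+1}$-distributed, so a union bound gives $n\Sigma_{ii}\to1/(1-y)$ uniformly in $i$. Also $\lambda_{\min}(X'X)/n\to(1-\sqrt y)^2$ by Silverstein (1985). Hence
$$\lambda_{\max}(R)\to\frac{1+\sqrt y}{1-\sqrt y},\qquad\operatorname{tr}\Sigma\to\frac y{1-y},\qquad\lambda_{\max}(\Sigma)\to0.$$
Part (a) now follows from Proposition 2(a) and Theorems 3 and 5(a).

For (b), let $y>1/2$ and $\varepsilon=b/2$. We use Proposition 10.4 of Halko, Martinsson and Tropp (2011): for $n-j\ge4$ and $t\ge1$, the smallest singular value of an $n\times j$ standard Gaussian matrix is below $(n-j+1)/(etn^{1/2})$ with probability at most $t^{-(n-j)}$.

Take $j=k-\lceil\varepsilon k\rceil$ and $t=4^{1/\varepsilon}$, and sum over the at most $2^k$ sets of $j$ columns of $X$. With probability tending to $1$, every $\theta$ with at least $\varepsilon k$ zero coordinates then satisfies $|\theta|^2\le K|X\theta|^2/n$, where $K=(2et/\varepsilon)^2$ depends only on $b$. Equivalently, $\mu'\Sigma\mu\le K|\mu|^2/n$ for all $\mu\in H_N$ with $|N|\ge\varepsilon k$.

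On this event, a solution of (1) for $s=\tau(R)$ gives
$$\tau(R)\,k\big(\operatorname{tr}\Sigma-\lambda_{\max}(\Sigma)\big)\le\tau(R)\sum_i\operatorname{tr}(\Sigma P_i)=\sum_N|N|\operatorname{tr}(\Sigma B_N)\le\varepsilon k\operatorname{tr}\Sigma+\frac{Kk^2}n.$$
Therefore $\tau(R)\le b/2+K(1-y)+o_p(1)$. The limit is less than $b$ if $y>1-b/(2K)$, and Theorem 3 completes the proof. ∎

## A Appendix

**Lemma 14.** *Let $k\ge2$, let $R$ be nonsingular and connected, and let $\mathcal O$ be the set of images of a vector $\mu_0\ne0$ under all nonempty finite products of $P_1,\dots,P_k$. Then $\mathcal O\cap H_1$ is not contained in a finite union of proper subspaces of $H_1$.*

**Proof:** Finite unions of linear subspaces are closed under finite intersections. Being algebraic sets, they satisfy the descending chain condition. So there is a smallest such union $\mathcal Z$ containing $\mathcal O$. The preimage $P_j^{-1}(\mathcal Z)$ is another such union containing $\mathcal O$, and therefore $P_j\mathcal Z\subseteq\mathcal Z$.

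It suffices to show that $H_1\subseteq\mathcal Z$. Indeed, if the lemma were false, $\mathcal Z$ would be covered by $H_2,\dots,H_k$ and finitely many proper subspaces of $H_1$, and these cannot cover $H_1$.

Let $d$ be the largest dimension of a subspace contained in one of the sets $\mathcal Z\cap H_i$. Since $P_i\mu_0\ne0$ for some $i$, we have $d\ge1$. Let $\mathcal U_i$ be the set of $d$-dimensional subspaces contained in $\mathcal Z\cap H_i$. It is finite by maximality of $d$.

If $i$ and $j$ are adjacent, then $P_j:H_i\to H_j$ is bijective by (12), so it maps $\mathcal U_i$ injectively into $\mathcal U_j$. Hence $P_iP_j$ permutes $\mathcal U_i$, and some power of it leaves every member of $\mathcal U_i$ invariant. On $H_i$, the map $P_iP_j$ fixes $H_i\cap H_j$ pointwise and multiplies $P_ia_j$ by $R_{ij}^2\in(0,1)$. An invariant subspace of a power of this map splits along these two eigenspaces. Therefore
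$$U\in\mathcal U_i\text{ and }j\text{ adjacent to }i\quad\Longrightarrow\quad U\subseteq H_j\ \text{ or }\ P_ia_j\in U.\tag{13}$$

Pick $U$ in one of the $\mathcal U_i$. The set $\{l:U\subseteq H_l\}$ is nonempty, and it is proper because $d\ge1$. By connectedness there are adjacent $i,j$ with $U\subseteq H_i$ and $U\not\subseteq H_j$. By (13), the $(d+1)$-dimensional space $V=U+\mathbb Ra_i$ contains both $a_i$ and $a_j$.

Let $J$ be the connected component of $i$ in the graph restricted to $\{l:a_l\in V\}$. Then $V\cap H_l\in\mathcal U_l$ for every $l\in J$. This is clear for $l=i$. It passes from $l$ to an adjacent $l'\in J$, because $P_{l'}(V\cap H_l)$ belongs to $\mathcal U_{l'}$ and lies in the $d$-dimensional space $V\cap H_{l'}$.

Suppose that $J\ne\{1,\dots,k\}$. Then some $q\notin J$ is adjacent to an $l\in J$, and necessarily $a_q\notin V$. Let $w$ be the orthogonal projection of $a_q$ onto $V$. Since $P_la_q\notin V$, (13) shows that $a_q$ is orthogonal to $V\cap H_l$. Hence $w=R_{ql}a_l\ne0$.

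As $J$ has at least two elements, $l$ has a neighbor $l'\in J$. Then $R_{ql'}=w'a_{l'}=R_{ql}R_{ll'}\ne0$, so $q$ is also adjacent to $l'$. The same argument gives $w=R_{ql'}a_{l'}$, contradicting the linear independence of $a_l$ and $a_{l'}$.

Hence $J=\{1,\dots,k\}$ and $V=\mathbb R^k$. Thus $H_1=V\cap H_1\subseteq\mathcal Z$. ∎
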